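# The price of augmenting instead of weighting: sharp overlap rates for doubly robust propensity score regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Graham and McCoy (2023) obtain a doubly robust posterior by adding the propensity score to an unweighted outcome regression, with the aim of avoiding the instability of inverse weights. We determine how much stability this device can provide. We assume a constant treatment effect, a correctly specified score in $[\eta,1-\eta]$, and a linear outcome model that is wrong by a bounded amount. The worst-case asymptotic variance is then of order $\eta^{-2}$, whereas inverse weighting attains the optimal order $\eta^{-1}$. No fixed finite set of continuous functions of the score improves the order $\eta^{-2}$. With $K$ fixed, possibly discontinuous, functions of the score, the best order is $\eta^{-1-1/\lceil K/2\rceil}$. If all $K$ covariates may be chosen from the law of the treatment and confounders, without using the outcomes, the best order for each fixed $K$ is $\eta^{-1-1/(2^K-1)}$. The bounds hold for the sandwich variance of the limiting posterior, and persist after the usual correction for a fitted two-parameter logistic score. We also give a sequence of correctly specified logistic designs, with about $2\sqrt n$ treated units, along which the augmented estimator is inconsistent and the weighted estimator is consistent.

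*MSC:* 62D20, 62C20, 62F15

*Keywords:* Causal inference; Double robustness; Empirical likelihood; Lower bounds; Overlap; Propensity score regression

## 1. Introduction

An observational study can be adjusted for confounding through an outcome regression (OR), through the propensity score (PS), or through both. Doubly robust (DR) methods use both and remain consistent when one of the two models is wrong. One way to obtain this property is to weight the OR by the inverse PS. Another, available when the treatment effect is constant, is to enter the PS in an unweighted OR as a covariate (Robins et al., 1992; Vansteelandt and Daniel, 2014). The second approach is often enriched with splines of the PS (Little and An, 2004) or with PS strata (Rosenbaum and Rubin, 1984).

Luo et al. (2023) made the second approach Bayesian by using its normal equations in the exponentially tilted empirical likelihood of Schennach (2005). The large-sample variance of such a posterior is the sandwich variance of the underlying equations (Chib et al., 2018; Yiu et al., 2020). The first contribution that Luo et al. list is reduced sensitivity to extreme scores in comparison with weighting, and their simulations support it. The reasoning is natural, since the augmented regression never divides by the PS.

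It is known that least squares can be a poor way to fit a misspecified OR. Rubin and van der Laan (2008) and Cao et al. (2009) observed that the fit minimizing the variance of a DR estimator uses a PS-dependent norm. That mismatch of norms is our starting point. Extrapolation by regression estimators is discussed by Kang and Schafer (2007), Robins et al. (2007) and Chattopadhyay and Zubizarreta (2023). Dorn (2025) and Yang et al. (2026) analyze augmented inverse weighting under weak overlap, and Wang and Zhou (2016) study how many strata are needed to remove the bias of subclassification. To our knowledge, neither the worst-case dependence of PS regression on overlap nor the extent to which further covariates can improve it has been determined.

We settle both questions for a constant effect, a correct PS in $[\eta,1-\eta]$, and bounded misspecification of a linear OR. Specifically, we prove the following.

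1. **Augmentation can be less stable than weighting.** Its worst-case variance has order $\eta^{-2}$, against $\eta^{-1}$. When $\eta=n^{-1/2}$, it can be inconsistent although weighting is consistent.
2. **Fixed continuous covariates do not help.** Polynomials and continuous fixed-knot splines of the PS, of any size, leave the order at $\eta^{-2}$. The best order for $K$ fixed functions of the PS is $\eta^{-1-1/\lceil K/2\rceil}$.
3. **Adapting to the design helps by an exact amount.** For fixed $K$, the best order for $K$ covariates chosen without the outcomes is $\eta^{-1-1/(2^K-1)}$. Thus no fixed number of them matches weighting in the worst case.
4. **Covariates in the OR raise the cost.** If $p$ given covariates must be retained, order $p\log(1/\eta)$ regressors are necessary and sufficient to stay within a constant factor of the efficiency bound in every design.

Section 2 sets up the variances under study. Section 3 states the main results, Section 4 gives two examples, and Section 5 concludes. Proofs are in the appendices.

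## 2. Background

### 2.1. The model

We observe $n$ independent copies of $(Y,D,X)$, where $D$ is binary and

$$
Y=\theta_0D+h(X)+\epsilon,\qquad \mathbb E(\epsilon\mid D,X)=0,\quad \operatorname{Var}(\epsilon\mid D,X)=1,\quad |h|\le 1. \tag{2.1}
$$

Adding to $h$ a function in the span of the fitted covariates changes none of the variances below. The bound on $h$ is therefore a bound on the misspecification of the OR. All suprema over $h$ are over $|h|\le1$.

A *design* is a law $P$ of $(D,X)$. Write

$$
e(X)=P(D=1\mid X),\qquad v=e(1-e),\qquad \omega=\mathbb Ev .
$$

Throughout, $0<\eta\le1/8$, and $\mathcal P_\eta$ is the class of designs with $\eta\le e\le1-\eta$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and put $\|f\|_v^2=\mathbb E(vf^2)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

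The semiparametric efficiency bound for $\theta_0$ is $1/\omega$ (Chamberlain, 1992). Its largest value on $\mathcal P_\eta$ has order $\eta^{-1}$.

### 2.2. Augmented regression

Let $S\subset L^2(P)$ be a finite-dimensional space of functions of $X$ that contains the constants, and let $b(X)$ be a basis. The estimating function is

$$
\mathbf U(\theta,\beta)=\begin{pmatrix}D\\ b(X)\end{pmatrix}\{Y-\theta D-\beta^\top b(X)\}. \tag{2.2}
$$

With a linear OR, the method of Luo et al. takes $S$ to be the span of the OR covariates and the PS. In their study of extreme scores, $S=\operatorname{span}(1,e)$. The tilted empirical likelihood is maximized at the least squares solution, whose treatment coefficient we call $\hat\theta$.

Let $Q$ be the orthogonal projection onto $S^\perp$. The residual of $D$ on $S$ is $D-e+Qe$, so

$$
\hat\theta\xrightarrow{p}\theta_0+\frac{\langle Qe,h\rangle}{\omega+\|Qe\|^2}.
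$$

Consistency for every $h$ therefore holds exactly when $e\in S$, which we require from now on. The influence function is then $(D-e)(\epsilon+Qh)/\omega$, with variance

$$
V(P,S,h)=\frac{\omega+\|Qh\|_v^2}{\omega^2}. \tag{2.3}
$$

This is the $\theta$-entry of the sandwich matrix in Corollary 4.2 of Luo et al. It is the asymptotic variance of $\hat\theta$ with a known PS. Whenever the normal approximation to the posterior applies, the posterior standard deviation is asymptotically $(V/n)^{1/2}$.

Estimating the PS by maximum likelihood lowers the sampling variance (Robins et al., 1992), and a lower bound should allow for this. Every design is a correctly specified two-parameter logistic model in the scalar covariate $\operatorname{logit}e(X)$. Suppose this model is fitted, and that the regressors depend smoothly on its parameter $\gamma$ and span the fitted score.

The normal equations make the residuals orthogonal to $D-e_{\hat\gamma}$. The expected derivatives of that equation are $-\omega$ in $\theta$, zero in $\beta$, and $-\mathbb E\{v\,Qh\,(1,\operatorname{logit}e)\}$ in $\gamma$. The usual two-step calculation gives the variance

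$$
V^*(P,S,h)=\frac{\omega+\min_{f\in T}\|Qh-f\|_v^2}{\omega^2},\qquad T=\operatorname{span}(1,\operatorname{logit}e). \tag{2.4}
$$

We take (2.3) and (2.4) as definitions for every $S$. Since $V^*\le V$, we prove lower bounds for $V^*$ and upper bounds for $V$, so that each bound holds for both.

### 2.3. Benchmarks

Because $2Q-I$ is an isometry, $\|Qh-h/2\|\le1/2$. Together with $v\le1/4$, this gives $\|Qh\|_v\le\sqrt\omega/2+1/4$. Hence, for every $P\in\mathcal P_\eta$, $S$ and $h$,

$$
V\le\frac1\omega+\frac{(1+2\sqrt\omega)^2}{16\omega^2}\le\frac{1+o(1)}{16\eta^2}\qquad(\eta\to0). \tag{2.5}
$$

Now multiply (2.2) by the inverse weight $D/e+(1-D)/(1-e)$. Under the weighted law, $D$ is independent of $X$, and $S$ need not contain $e$. The influence function is $(D-e)(\epsilon+Qh)/v$, so

$$
V_{\rm ipw}=\mathbb E\,\frac{1+(Qh)^2}{v}\le\frac{2}{\eta(1-\eta)}. \tag{2.6}
$$

With the bounded weight $|D-e|$ (Wallace and Moodie, 2015; Li et al., 2018), the projection is taken in $\|\cdot\|_v$ instead, and

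$$
V_{\rm ow}=\frac{\omega+\min_{f\in S}\|h-f\|_v^2}{\omega^2}\le\frac2\omega. \tag{2.7}
$$

If the OR is correct, then $Qh=0$ and $V=1/\omega\le V_{\rm ipw}$ by Jensen's inequality. Augmentation therefore has a real advantage in that case. We study the other case covered by double robustness, in which only the PS is correct.

## 3. Asymptotic variance: the limits of augmentation

### 3.1. Covariates fixed in advance

**Definition 3.1.** A *dictionary of size $K$* is a vector $s(y)=(1,y,s_2(y),\dots,s_K(y))$ of bounded, Borel, linearly independent functions on $[\eta,1-\eta]$. It may depend on $\eta$. Given a design, $S_s$ is the span of the components of $s(e(X))$.

**Theorem 3.1.** *Let $K\ge2$ and $k=\lceil K/2\rceil$.*

*(a) Every continuous dictionary of size $K$ satisfies*

$$
\sup_{P\in\mathcal P_\eta}\sup_hV^*(P,S_s,h)\ge\frac1{16\eta^2}.
$$

*(b) Every dictionary of size $K$ satisfies*

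$$
\sup_{P\in\mathcal P_\eta}\sup_hV^*(P,S_s,h)\ge\frac{\eta^{-1-1/k}}{512}.
$$

*(c) There is a dictionary of size $2k-1\le K$ for which $V\le(1+\eta^{-1/k})/\omega$ for all $P\in\mathcal P_\eta$ and all $h$.*

By (2.5), the constant $1/16$ in (a) is asymptotically exact. In the worst case, every such dictionary is asymptotically as bad as an augmentation can be. This covers polynomials, continuous splines with fixed knots, $\operatorname{logit}e$, $1/e$, and any finite combination of them.

The dictionary in (c) fits a separate intercept and PS slope in each of $k$ strata, equally spaced in $\log v$. Part (b) shows that no fixed dictionary of size $K$ improves its worst case by more than an absolute constant.

The designs used for (a) and (b) have $K+2$ support points and nonsingular Gram matrices. They are ill-conditioned, however, and $h$ changes sign between two nearby scores. The next lower bound uses scores that are well separated on the logit scale.

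### 3.2. Covariates adapted to the design

An analyst may inspect the scores before choosing the covariates, for instance by placing knots at their quantiles. To cover all such choices, let $\mathcal S_K(P)$ consist of all spaces $S$ with $1,e\in S$ and $\dim S\le K+1$. The covariates may be arbitrary functions of $X$, chosen with full knowledge of $P$ but not of $h$. Covariates of the OR count towards $K$.

**Theorem 3.2.** *For every $K\ge1$,*

$$
\frac{c}{K^{4}}\,\eta^{-1-\frac1{2^K-1}}
\le\sup_{P\in\mathcal P_\eta}\inf_{S\in\mathcal S_K(P)}\sup_hV^*
\le\sup_{P\in\mathcal P_\eta}\inf_{S\in\mathcal S_K(P)}\sup_hV
\le C\,9^K\eta^{-1-\frac1{2^K-1}} .
$$

*More precisely, for each design there is a space in $\mathcal S_K(P)$, determined by the law of $e(X)$, with $\sup_hV\le C9^K\omega^{-1-1/(2^K-1)}$.*

The case $K=1$ is the regression on $(1,D,e)$ used by Luo et al. Its worst-case variance has order $\eta^{-2}$, the square of the order in (2.6). The following table gives the exponent $a$ in the worst-case order $\eta^{-a}$.

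| Method | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|---|
| Any continuous dictionary | 2 | 2 | 2 | 2 | 2 |
| Best fixed dictionary | 2 | 2 | 3/2 | 3/2 | 4/3 |
| Best design-dependent covariates | 2 | 4/3 | 8/7 | 16/15 | 32/31 |
| Weighted regression | 1 | 1 | 1 | 1 | 1 |

The mechanism is extrapolation. Many units with tiny scores can force a large coefficient on $e$. That coefficient creates large residuals among the few units with moderate scores, where the treatment is most variable. Each further covariate can decouple one group of units from the rest, and the least favourable design has one group too many.

### 3.3. Outcome models with prescribed covariates

Theorem 3.2 lets the analyst choose every covariate. In practice the OR contributes covariates that must be kept, and these can extrapolate as well.

**Theorem 3.3.** *Let $p,J\ge1$ be integers.*

*(a) There are a design in $\mathcal P_\eta$ and bounded covariates $w_1,\dots,w_p$ such that every space $S$ containing $1,e,w_1,\dots,w_p$, with $\dim S\le p(J+1)/2$, satisfies*

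$$
\sup_hV^*\ge\frac{\eta^{-1/J}}{64\,\omega}.
$$

*(b) For every design in $\mathcal P_\eta$ and all square-integrable $w_1,\dots,w_p$, some space $S$ containing $1,e,w_1,\dots,w_p$ has $\dim S\le J(p+2)$ and $\sup_hV\le(1+\eta^{-1/J})/\omega$.*

By (b), dimension $(p+2)\lceil\log_2(1/\eta)\rceil$ always suffices to stay within a factor 3 of the efficiency bound. Conversely, suppose that dimension $m$ always suffices for a factor $A$. Taking $J=\lfloor2m/p\rfloor$ in (a) gives

$$
m\ge\frac{p\log(1/\eta)}{2\log(64A)}.
$$

## 4. Examples

### 4.1. Example 1: inconsistency with many treated units

The variances above describe the limit $n\to\infty$ at a fixed design. They suggest that the augmented estimator can fail once $n\eta^2$ is bounded, even though the number of treated units diverges. This does happen.

Let $\eta=n^{-1/2}$ and $X=\operatorname{logit}e$, with the following distribution.

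| $e$ | $\eta$ | $3\eta$ | $1/2$ |
|---|---|---|---|
| Probability | $(1-1/n)/2$ | $(1-1/n)/2$ | $1/n$ |
| $h$ | $-1$ | $1$ | $0$ |

Estimate the PS by logistic maximum likelihood on $(1,X)$, and regress $Y$ on $(1,D,\hat e)$.

**Proposition 4.1.** *Along this sequence of designs,*

$$
\hat\theta-\theta_0\xrightarrow{d}\frac{M_0-M_1}{2(4+M_0+M_1)},
$$

*where $M_0$ and $M_1$ are independent Poisson variables with mean $1/2$. The inverse-weighted regression of $Y$ on $(1,D)$, using the same fitted scores, has error $O_p(n^{-1/4})$.*

The limit is nonzero with probability greater than $1/2$. The failure is caused by the few units with the best overlap.

### 4.2. Example 2: a Gaussian confounder

Large losses also occur in a standard design. Let $X\sim N(0,1)$, $e=\operatorname{expit}(\alpha+\lambda X)$ with $\lambda\neq0$, and $S=\operatorname{span}(1,e)$. Take $h(X)=X$, which is unbounded but square-integrable. Let $\alpha\to-\infty$, so that treatment becomes rare.

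By dominated convergence, $e/\mathbb Ee$ and $v/\omega$ tend in every $L^q$, $q<\infty$, to $L=\exp(\lambda X-\lambda^2/2)$. Hence

$$
Qh\to X-\frac{\lambda(L-1)}{\exp(\lambda^2)-1}.
$$

Under the tilted law $L\,dP$ we have $X\sim N(\lambda,1)$. Under that law, the residual variance of $L$ after regression on $(1,X)$ is $\exp(2\lambda^2)\{\exp(\lambda^2)-1-\lambda^2\}$. The ratio of $V^*$ to the efficiency bound therefore satisfies

$$
\omega V^*\to1+\frac{\lambda^2\{\exp(\lambda^2)-1-\lambda^2\}}{\{1-\exp(-\lambda^2)\}^2}.
$$

The limit is about $2.8$ for $\lambda=1$ and about $207$ for $\lambda=2$.

## 5. Discussion

Avoiding inverse weights does not by itself protect a DR procedure from extreme scores. When the OR is wrong, unweighted least squares controls the residual in $\|\cdot\|$, whereas the variance depends on $\|\cdot\|_v$. Our theorems measure how far additional covariates can reconcile the two norms. The bounded weights in (2.7) remove the mismatch with no additional covariates, and they can be used in the same tilted empirical likelihood.

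These are worst-case results, so they are compatible with the favourable simulations of Luo et al. They concern a constant effect, a linear OR, and covariates chosen without the outcomes. The upper bound in Theorem 3.2 uses the population law of the PS, and its constant is not claimed to be sharp in $K$. Proposition 4.1 concerns the maximizer of the empirical likelihood; we do not derive the limit of the whole posterior in that regime.

## Appendix A. Proof of Theorem 3.1

The vectors $s(y)$ span $\mathbb R^{K+1}$. No two are parallel, because their first two coordinates are $(1,y)$. Call $y_0,\dots,y_K$ a *basis* if $s(y_0),\dots,s(y_K)$ is a basis. Its *cardinal functions* are defined by $s(y)=\sum_l\ell_l(y)s(y_l)$.

The following lemma turns a linear dependence into a bad design. Links between minimal dependences and projections with extreme weights are familiar in optimization; see Ekbatani et al. (2022).

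**Lemma A.1.** *Let $K\ge2$ and let $y_0,\dots,y_K$ be a basis. Suppose that $s(y)\to s(y_0)$ along a sequence of points $y$ with $\ell_1(y)\ne0$. Then, for every probability vector $(\pi_l)_{l\ne1}$,*

$$
\sup_{P\in\mathcal P_\eta}\sup_hV^*\ge\frac{\pi_0\,y_1(1-y_1)}{4\{\sum_{l\ne1}\pi_ly_l(1-y_l)\}^2}.
$$

**Proof.** The bound is continuous in $\pi$, so we may assume that all $\pi_l>0$. Along the sequence, $\ell_0(y)\to1$ and $\ell_l(y)\to0$ for $l\ge1$, and eventually $y$ differs from every $y_l$. Put $b=\ell_1(y)$. Give the PS a law $m$ with masses proportional to

$$
\pi_0/2\ \text{ at each of } y,y_0,\qquad \pi_0b^2/4\ \text{ at } y_1,\qquad \pi_l\ \text{ at } y_l\quad(l\ge2).
$$

The normalizing constant tends to one, and $\omega\to\sum_{l\ne1}\pi_ly_l(1-y_l)$.

On these $K+2$ points, $S_s$ is a hyperplane. Its normal vector $\psi$ is given by $\psi(y)=1/m(y)$ and $\psi(y_l)=-\ell_l(y)/m(y_l)$. Take $h(y)=1$, $h(y_0)=-1$ and $h=0$ elsewhere. Then

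$$
\langle\psi,h\rangle\to2,\qquad \|\psi\|^2\to\frac2{\pi_0}+\frac2{\pi_0}+\frac4{\pi_0}=\frac8{\pi_0}.
$$

Since $Qh=\psi\langle\psi,h\rangle/\|\psi\|^2$, we obtain $b\,Qh(y_1)\to-1$.

Let $f$ be the minimizer in (2.4). The $v$-weighted Gram matrix of $(1,\operatorname{logit}e)$ has a nonsingular limit, because $y_0$ and $y_2$ retain positive mass. Also $\|Qh\|\le1$. Hence $f(y_1)$ stays bounded, and

$$
\|Qh-f\|_v^2\ge y_1(1-y_1)\,m(y_1)\{Qh(y_1)-f(y_1)\}^2\to\frac{\pi_0\,y_1(1-y_1)}4 .\qquad\square
$$

**Proof of (a).** Call a finite set of points a *circuit* if its vectors $s(y)$ are minimally linearly dependent. The relation "equal, or contained in a common circuit" is an equivalence relation (Oxley, 2011, Section 4.1).

Every point $y$ belongs to a basis, and by continuity its cardinal function is nonzero at all nearby points $y'$. For such $y'\ne y$, the point $y'$ and the basis points occurring in the expansion of $s(y')$ form a circuit containing $y$. The equivalence classes are thus relatively open. Since $[\eta,1-\eta]$ is connected, there is only one class.

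Fix $\eta<y^*<\eta'<1/2$ and take a circuit containing $y^*$ and $1/2$. Delete $y^*$ and extend the remainder to a basis, labelled so that $y_1=1/2$. Then $\ell_1(y^*)\ne0$, so $\ell_1$ has no zero on some open interval $I\subset(\eta,\eta')$.

The vectors $s(y)$, $y\in I$, are not parallel. After relabelling the points other than $y_1$, we may therefore assume that $\ell_0/\ell_1$ is nonconstant on $I$. Choose a nonzero value of this ratio, and let $z\in I$ be a boundary point of the corresponding level set.

Since $\ell_0(z)\ne0$, replacing $y_0$ by $z$ gives another basis. In that basis the cardinal function of $y_1$ is

$$
\ell_1-\frac{\ell_1(z)}{\ell_0(z)}\,\ell_0 ,
$$

which is nonzero along a sequence tending to $z$. Lemma A.1 with $\pi_0=1$ gives the lower bound $1/(16\eta'^2)$. Now let $\eta'\downarrow\eta$. $\square$

**Proof of (b).** Put $R=(4\eta)^{-1/k}$ and $A_j=[\eta R^j,2\eta R^j]\subset[\eta,1/2]$ for $0\le j\le k$. Let $H_j$ be the span of $s(A_j\cup\dots\cup A_k)$, and let $H_{k+1}=\{0\}$.

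Since $\dim H_0\le K+1<2(k+1)$, there is a least $i$ with $\dim H_i-\dim H_{i+1}\le1$. Since $\dim H_k\ge2$, we have $i<k$.

Either $\{y\in A_i:s(y)\in H_{i+1}\}$ or its complement in $A_i$ is uncountable. Let $A$ be an uncountable one of these two sets. In both cases,

$$
s(y)\in H_{i+1}+\mathbb Rs(y_0)\qquad\text{for all }y,y_0\in A.
$$

The set $s(A)$ is uncountable, so we can choose $y_0\in A$ and a sequence in $A\setminus\{y_0\}$ with $s(y)\to s(y_0)$.

Extend $s(y_0)$ to a basis of $H_{i+1}+\mathbb Rs(y_0)$ using points of $A_{i+1}\cup\dots\cup A_k$. As $s(y)$ is not parallel to $s(y_0)$, its expansion involves one of the added points. Along a subsequence this is always the same point, which we call $y_1$. It satisfies $y_1(1-y_1)\ge\eta R^{i+1}/2$.

If $i>0$, minimality gives $H_0\ne H_1\supseteq H_i$, so we may also add a point $y_2\in A_0$ with $s(y_2)\notin H_i$. Whether or not $i>0$, complete the chosen points to a basis.

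Apply Lemma A.1 with $\pi_0=R^{-i}$ and $\pi_2=1-\pi_0$. The sum in its denominator is at most $4\eta$. The resulting bound is at least $R/(128\eta)\ge\eta^{-1-1/k}/512$. $\square$

**Proof of (c).** Divide $[\eta(1-\eta),1/4]$ into $k$ intervals with a common ratio of endpoints. That ratio is at most $\eta^{-1/k}$. Let $B_1,\dots,B_k$ be the events that $v$ lies in these intervals, and let $S$ be spanned by all $1_{B_j}$ and $e1_{B_j}$. Then $Q$ commutes with multiplication by $1_{B_j}$, so

$$
\|1_{B_j}Qh\|_v^2\le\Big(\sup_{B_j}v\Big)P(B_j)\le\eta^{-1/k}\,\mathbb E(v1_{B_j}). \tag{A.1}
$$

Sum over $j$ and use (2.3). $\square$

## Appendix B. Proof of Theorem 3.2

We use a consequence of Bessel's inequality: if $f_1,\dots,f_N$ are orthonormal, then

$$
\sum_j\|Qf_j\|^2\ge N-\dim S. \tag{B.1}
$$

Both bounds use a doubly exponential grid. Related grids occur in batched bandit problems (Perchet et al., 2016).

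### B.1. The lower bound

Put $R=(4\eta)^{-1/(2^K-1)}$. If $R<2$, the claim follows from $V^*\ge1/\omega$ at a design with $e\in\{\eta,3\eta\}$. Assume $R\ge2$, and set $Z_j=R^{2^j-1}$ for $0\le j\le K$. Then

$$
Z_0=1,\qquad Z_{j+1}=RZ_j^2,\qquad Z_K=1/(4\eta).
$$

*The design.* Take disjoint events $A_0,\dots,A_K$ with $P(A_j)=mZ_j^{-2}$, where $m$ is the normalizing constant. Since $Z_j\ge2^j$, we have $m\ge3/4$. On $A_0$, let $e$ equal $\eta$ or $3\eta$ with equal probabilities. On $A_j$, $j\ge1$, let $e=\eta(2+Z_j)$. Then $\eta\le e\le1/2$ and $\omega\le\mathbb Ee\le4\eta$.

Define $h_0=(e/\eta-2)1_{A_0}$ and $h_j=1_{A_j}$ for $j\ge1$. These functions are bounded by one. The $K+2$ functions

$$
f_*=1_{A_0}/\sqrt m,\qquad f_j=Z_jh_j/\sqrt m\quad(0\le j\le K)
$$

are orthonormal, and

$$
e-2\eta=\eta\sqrt m\,\sum_{j=0}^Kf_j. \tag{B.2}
$$

*Two groups remain coupled.* Fix $S\in\mathcal S_K(P)$. Since $Q1=0$, we have $\|Qf_*\|^2\le(1-m)/m\le1/3$. By (B.1), $\sum_{j=0}^K\|Qf_j\|^2\ge2/3$. Since also $Qe=0$, (B.2) gives

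$$
0=\Big\|Q\sum_jf_j\Big\|^2=\sum_j\|Qf_j\|^2+2\sum_{i<j}\langle f_j,Qf_i\rangle .
$$

There are at most $K^2$ pairs, so $|\langle f_j,Qf_i\rangle|\ge1/(3K^2)$ for some $i<j$. Take $h=h_i$. On $A_j$ we have $v\ge\eta Z_j/2\ge\eta RZ_i^2/2$. Therefore

$$
\|1_{A_j}Qh\|_v^2\ge\frac{\eta RZ_i^2}{2}\,\langle f_j,Qh\rangle^2\ge\frac{\eta RZ_i^2}{2}\cdot\frac{m}{9K^4Z_i^2}\ge\frac{\eta R}{24K^4}. \tag{B.3}
$$

*Estimating the PS does not remove this term.* Let $f\in T$. The two logits on $A_0$ differ by at least $\log3$, and the logit on $A_j$ exceeds $\operatorname{logit}\eta$ by at most $\log(4Z_j)$. Hence $|f|\le C\log(4Z_j)\max_{A_0}|f|$ on $A_j$.

Under the measure $v\,dP$, each of the two points of $A_0$ has mass at least $3\eta/16$, and $A_j$ has mass at most $2\eta/Z_j$. As $\log^2(4Z)/Z$ is bounded for $Z\ge1$, it follows that

$$
\|1_{A_j}f\|_v\le C\|1_{A_0}f\|_v.
$$

Put $\Delta=\|Qh-f\|_v$. Since $\|1_{A_0}Qh\|_v^2\le3\eta\|Qh\|^2\le3\eta$, the triangle inequality gives

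$$
\|1_{A_j}Qh\|_v\le\Delta+C(\Delta+\sqrt{3\eta}).
$$

Together with (B.3) and $\omega\ge\eta/2$, this yields $\omega+\Delta^2\ge c\eta R/K^4$ for every $f\in T$. Divide by $\omega^2\le16\eta^2$ and use $R\ge\eta^{-1/(2^K-1)}/4$. $\square$

### B.2. The upper bound

If $K=1$ or $\omega>1/32$, take $S=\operatorname{span}(1,e)$ and use (2.5). Assume $K\ge2$ and $\omega\le1/32$. Replacing $e$ by $1-e$ if necessary, assume that $F=\{e\le1/2\}$ has probability at least $1/2$.

*Cells.* Put $t=e/(16\omega)$, so that $\mathbb E(t1_F)\le1/8$. Define

$$
G_0=F\cap\{t\le1\},\qquad G_l=F\cap\{2^{l-1}<t\le2^l\}\quad(l\ge1),\qquad p_l=P(G_l).
$$

Only finitely many cells are nonempty. Markov's inequality gives $p_0\ge1/4$ and $p_l\le2^{-l}$.

Let $r$ be the least integer with $r(2^K-1)\ge\log_2(1/\omega)$. Then $2^r\le2\omega^{-1/(2^K-1)}$. Set

$$
z_k=r(2^k-1),\qquad \delta_k=3^{k-K},\qquad \tau_k(l)=2^{-2z_k-(1-\delta_k)(l-z_k)} .
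$$

Note that $z_{k+1}=2z_k+r$, and that $\delta_k\le1/3$ for $k<K$.

*Strata.* Put $l_0=-1$. For $1\le k<K$, let $l_k$ be the least integer with $l_k\ge\max(l_{k-1},z_k)$ such that $p_l\le\tau_k(l)$ for all $l>l_k$. For $0\le k\le K-2$, let $B_k$ be the union of the cells with $l_k<l\le l_{k+1}$. Let $B_{K-1}$ consist of the remaining cells and $F^c$.

Every cell assigned to $B_k$ has $l\ge z_k$ and $p_l\le\tau_k(l)$. For $k=0$ this follows from $p_l\le2^{-l}$, and otherwise from the definition of $l_k$. Summing over the cells assigned to $B_k$, we obtain for every $u\ge0$

$$
\sum_{l\ge z_k+u}p_l\le C\,2^{-2z_k-(1-\delta_k)u}. \tag{B.4}
$$

*Covariates.* Since $G_0\subset B_0\subset F$, the mean $\bar t=\mathbb E(t\mid B_0)$ is at most $1/2$. Define

$$
g_k=(t-\bar t)1_{B_k},\qquad S=\operatorname{span}(1,g_0,\dots,g_{K-1}),
$$

and discard any $g_k$ that vanishes almost surely. Then $S\in\mathcal S_K(P)$. We have $|g_k|\le2^l$ on $G_l$, and $g_k\ge t/2$ on $B_k\cap\{t\ge1\}$. We claim that

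$$
\rho_k^2\le C\delta_k^{-2}2^r\omega,\qquad\text{where}\quad \rho_k=\frac{\mathbb E|g_k|\;\|g_k\|_v}{\|g_k\|^2}. \tag{B.5}
$$

*Proof of (B.5) for $k\le K-2$.* Here $l_{k+1}>l_k$, since $g_k\neq0$. Put $d=l_{k+1}-z_{k+1}\ge0$. On $B_k$ we have $v\le16\omega\,2^{2z_k+r+d}$, so it suffices to show that

$$
\frac{\mathbb E|g_k|}{\|g_k\|}\le C\delta_k^{-1}2^{-z_k-d/2}. \tag{B.6}
$$

Let $u=d/(1-\delta_k)$. By (B.4) and the Cauchy–Schwarz inequality, the cells with $l\ge z_k+u$ contribute at most $C2^{-z_k-d/2}$ to the left side of (B.6). If $d=0$, there are no other cells.

If $d>0$, minimality of $l_{k+1}$ gives $p_{l_{k+1}}>\tau_{k+1}(l_{k+1})$. The top cell of $B_k$ therefore yields

$$
\|g_k\|^2\ge2^{2l_{k+1}-4}\,\tau_{k+1}(l_{k+1})=2^{(1+\delta_{k+1})d-4}.
$$

The cells with $l<z_k+u$ contribute to $\mathbb E|g_k|$ at most

$$
\sum_{z_k\le l<z_k+u}2^l\tau_k(l)\le C\delta_k^{-1}2^{-z_k+\delta_ku}.
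$$

Since $2\delta_ku\le3\delta_kd=\delta_{k+1}d$, these two bounds prove (B.6).

*Proof of (B.5) for $k=K-1$.* On $F^c$ we have $t>1/(32\omega)\ge1$, so $g_k\ge1/(64\omega)$ there. Hence

$$
\mathbb E|g_k|\le P(B_k\cap F)^{1/2}\|g_k\|+64\omega\|g_k\|^2 .
$$

Also $|g_k|\le1/(16\omega)$, so $\|g_k\|_v\le\min\{\|g_k\|,1/(16\sqrt\omega)\}$. It follows that $\rho_k\le P(B_k\cap F)^{1/2}+4\sqrt\omega$. By (B.4),

$$
P(B_k\cap F)\le C2^{-2z_{K-1}}=C2^{r-z_K}\le C2^r\omega ,
$$

which proves (B.5).

*Conclusion.* Write $h-Qh=a+\sum_ka_kg_k$. The conditional mean of this function on $B_0$ is $a$, so $|a|\le\|h\|/P(B_0)^{1/2}\le2$. The $g_k$ have disjoint supports and are orthogonal to $Qh$. Thus $a_k=\langle h-a,g_k\rangle/\|g_k\|^2$, and $\|a_kg_k\|_v\le3\rho_k$. Consequently,

$$
\|Qh\|_v\le3\sqrt\omega+3\Big(\sum_k\rho_k^2\Big)^{1/2}\le C\,3^K(2^r\omega)^{1/2}.
$$

Substitute this in (2.3), and use $2^r\le2\omega^{-1/(2^K-1)}$ and $\omega\ge7\eta/8$. $\square$

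## Appendix C. Proof of Theorem 3.3

For (b), use the strata of Theorem 3.1(c) with $k=J$, and multiply each of $1,e,w_1,\dots,w_p$ by each stratum indicator. Then (A.1) applies unchanged.

For (a), put $R=(2\eta)^{-1/J}>1$. Let $e=\eta R^j$ on an event $A_j$ of probability $m_j\propto R^{-j}$, for $0\le j\le J$. Then $\kappa=m_j\eta R^j$ does not depend on $j$, and $\omega\le(J+1)\kappa$.

Include in $X$ independent uniform signs $\zeta_1,\dots,\zeta_p$, independent of $(e,D)$. The functions $f_{aj}=\zeta_a1_{A_j}/\sqrt{m_j}$ are orthonormal. Define

$$
w_a=\zeta_a\sqrt e=\sqrt\kappa\sum_jf_{aj}.
$$

By (B.1), some $a$ satisfies $\sum_j\|Qf_{aj}\|^2\ge(J+1)/2$. Fix this $a$ and write $q_{ij}=\langle f_{aj},Qf_{ai}\rangle$. Since $Qw_a=0$, we have $\sum_{i,j}q_{ij}=0$, and so $\sum_{i<j}|q_{ij}|\ge(J+1)/4$. As $\sum_{i<j}R^{i-j}\le(J+1)/(R-1)$, the Cauchy–Schwarz inequality gives

$$
\sum_{i<j}R^{j-i}q_{ij}^2\ge\frac{(J+1)(R-1)}{16}.
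$$

For signs $\sigma_0,\dots,\sigma_J$, let $h=\sum_i\sigma_i\sqrt{m_i}f_{ai}$, so that $|h|=1$. Every $f\in T$ is orthogonal to every $f_{aj}$. Hence

$$
\min_{f\in T}\|Qh-f\|_v^2\ge\sum_j\frac{\eta R^j}2\langle f_{aj},Qh\rangle^2 .
$$

The average of the right side over all choices of signs is

$$
\frac\kappa2\sum_{i,j}R^{j-i}q_{ij}^2\ge\frac{\omega(R-1)}{32}.
$$

For some choice, therefore, $\omega V^*\ge1+(R-1)/32\ge\eta^{-1/J}/64$. $\square$

## Appendix D. Proof of Proposition 4.1

Call the groups with $e=\eta$ and $e=3\eta$ the large groups. Let $M_{0n}$ and $M_{1n}$ count the control and treated units in the third group, and put $M_n=M_{0n}+M_{1n}$. Then $(M_{0n},M_{1n})$ converges in distribution to $(M_0,M_1)$.

*The fitted score.* Parametrize the logistic model by the errors $n^{-1/4}(u_1,u_2)$ of its logits in the two large groups. For fixed $u$, the logit error in the third group is $O(n^{-1/4}\log n)$, so that group contributes $o_p(1)$ to the log-likelihood ratio. A Taylor expansion in the large groups shows that the log-likelihood ratio equals

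$$
u^\top W_n-(u_1^2+3u_2^2)/4+o_p(1),\qquad W_n=O_p(1).
$$

It is concave in $u$. By the convexity argument of Hjort and Pollard (1993), its maximizer exists with probability tending to one and is $O_p(1)$. Thus $\hat e/e=1+O_p(n^{-1/4})$ in the large groups, and $\hat e=1/2+o_p(1)$ in the third.

*The augmented estimator.* Consider the sample vectors $a=(D_i-\hat e_i)_i$ and $g=(\hat e_i-n^{-1}\sum_j\hat e_j)_i$, and write $|\cdot|$ for the Euclidean norm. The logistic score equation gives $\sum_ia_i=0$, and the sum of $a_i$ over either large group is $O_p(n^{1/4})$.

The vector $g$ is constant within groups. It equals $\eta\{h+o_p(1)\}$ in the large groups and $1/2+o_p(1)$ in the third. Consequently,

$$
|a|^2=2\sqrt n\,\{1+o_p(1)\},\qquad a^\top h=O_p(n^{1/4}),\qquad g^\top h=\sqrt n\,\{1+o_p(1)\},
$$

$$
|g|^2=1+M_n/4+o_p(1),\qquad a^\top g=(M_{1n}-M_{0n})/4+o_p(1).
$$

The residual of $D$ on $(1,\hat e)$ is $\tilde a=a-g\,(a^\top g)/|g|^2$. It satisfies $|\tilde a|^2=2\sqrt n\{1+o_p(1)\}$, and

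$$
\hat\theta-\theta_0=\frac{\tilde a^\top(h+\epsilon)}{|\tilde a|^2}.
$$

Given the treatments and covariates, the noise term has mean zero and variance $|\tilde a|^{-2}=o_p(1)$. Substitution gives

$$
\hat\theta-\theta_0=\frac{M_{0n}-M_{1n}}{2(4+M_n)}+o_p(1).
$$

*The weighted estimator.* This is a difference of two weighted means. In each arm, each large group has total weight $(n/2)\{1+O_p(n^{-1/4})\}$, and the third group has total weight $O_p(1)$. The squared weights sum to $O_p(n^{3/2})$. The weighted means of both $h$ and $\epsilon$ are therefore $O_p(n^{-1/4})$ in each arm. $\square$

## References

Cao, W., Tsiatis, A.A., Davidian, M., 2009. Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. Biometrika 96, 723–734.

Chamberlain, G., 1992. Efficiency bounds for semiparametric regression. Econometrica 60, 567–596.

Chattopadhyay, A., Zubizarreta, J.R., 2023. On the implied weights of linear regression for causal inference. Biometrika 110, 615–629.

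Chib, S., Shin, M., Simoni, A., 2018. Bayesian estimation and comparison of moment condition models. J. Amer. Statist. Assoc. 113, 1656–1668.

Dorn, J., 2025. How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Ekbatani, F., Natura, B., Végh, L.A., 2022. Circuit imbalance measures and linear programming. In: Surveys in Combinatorics 2022. Cambridge University Press.

Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

Kang, J.D., Schafer, J.L., 2007. Demystifying double robustness: a comparison of alternative strategies for estimating a population mean from incomplete data. Statist. Sci. 22, 523–539.

Li, F., Morgan, K.L., Zaslavsky, A.M., 2018. Balancing covariates via propensity score weighting. J. Amer. Statist. Assoc. 113, 390–400.

Little, R., An, H., 2004. Robust likelihood-based analysis of multivariate data with missing values. Statist. Sinica 14, 949–968.

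Luo, Y., Graham, D.J., McCoy, E.J., 2023. Semiparametric Bayesian doubly robust causal estimation. J. Statist. Plann. Inference 225, 171–187.

Oxley, J., 2011. Matroid Theory, second ed. Oxford University Press.

Perchet, V., Rigollet, P., Chassang, S., Snowberg, E., 2016. Batched bandit problems. Ann. Statist. 44, 660–681.

Robins, J.M., Mark, S.D., Newey, W.K., 1992. Estimating exposure effects by modelling the expectation of exposure conditional on confounders. Biometrics 48, 479–495.

Robins, J.M., Sued, M., Lei-Gomez, Q., Rotnitzky, A., 2007. Comment: performance of double-robust estimators when "inverse probability" weights are highly variable. Statist. Sci. 22, 544–559.

Rosenbaum, P.R., Rubin, D.B., 1984. Reducing bias in observational studies using subclassification on the propensity score. J. Amer. Statist. Assoc. 79, 516–524.

Rubin, D.B., van der Laan, M.J., 2008. Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. Int. J. Biostat. 4.

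Schennach, S.M., 2005. Bayesian exponentially tilted empirical likelihood. Biometrika 92, 31–46.

Vansteelandt, S., Daniel, R.M., 2014. On regression adjustment for the propensity score. Stat. Med. 33, 4053–4072.

Wallace, M.P., Moodie, E.E.M., 2015. Doubly-robust dynamic treatment regimen estimation via weighted least squares. Biometrics 71, 636–644.

Wang, L., Zhou, X.-H., 2016. Robust estimation of propensity score weights via subclassification. arXiv:1602.06366.

Yang, C., Thomas, L.E., Li, F., 2026. Demystify doubly-robust estimation: the role of overlap. arXiv:2602.01648.

Yiu, A., Goudie, R.J.B., Tom, B.D.M., 2020. Inference under unequal probability sampling with the Bayesian exponentially tilted empirical likelihood. Biometrika 107, 857–873.
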